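# The universality of proximal-based decomposition methods for convex programs at the critical proximal parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decomposition methods for separable convex programs are usually analyzed as special cases of methods for monotone variational inequalities, and ultimately of the proximal point algorithm. We prove a converse for the four parallel and alternating methods in the framework of He and Yuan. When the proximal parameters equal the lower bounds of that framework, each method reproduces the constant-step proximal point iteration of an arbitrary maximal monotone operator on $\mathbb R^d$, exactly and isometrically, on a convex program with $2d$ linear constraints. The objective may be nonsmooth and extended-valued. For the alternating direction method of multipliers (ADMM), the number $2d$ is optimal for all $d\ge2$. Strictly above the bounds, exact affine reproduction fails in general. Nevertheless, over that whole range, at any finite horizon and in the natural norm of each method, systems of linear inequalities of unrestricted dimension have the same worst case as general monotone problems. With a fixed margin above the bounds this equivalence fails. As an application, the $o(1/\sqrt k)$ rate for the constraint violation of ADMM cannot be improved even on individual convex programs with four constraints.

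**Keywords:** Variational inequality, proximal point algorithm, decomposition, parallel, alternating, Fitzpatrick function.

## 1 Introduction

Let $f$ and $g$ be maximal monotone operators on $\mathbb R^{n_1}$ and $\mathbb R^{n_2}$, and let $A\in\mathbb R^{m\times n_1}$, $B\in\mathbb R^{m\times n_2}$, $b\in\mathbb R^m$. We study the monotone variational inequality (VI) with separable structure

$$
0\in F(u),\qquad u=\begin{pmatrix}x\\y\\ \lambda\end{pmatrix},\qquad
F(u)=\begin{pmatrix}f(x)-A^T\lambda\\ g(y)-B^T\lambda\\ Ax+By-b\end{pmatrix}. \tag{1.1}
$$

Constraints $x\in\mathcal X$ and $y\in\mathcal Y$ are included in $f$ and $g$ through normal cones. The solution set is denoted by $\Omega^*$. We call (1.1) a *convex program* if $f=\partial\theta_1$ and $g=\partial\theta_2$ for closed proper convex functions. It is then the optimality system of

$$
\min\{\theta_1(x)+\theta_2(y)\mid Ax+By=b\}.
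$$

He and Yuan [21] placed two parallel methods (PDM1, PDM2) and two alternating methods (ADM1, ADM2), including those of [9, 19], in one framework. Each has proximal parameters $r,s$ and a penalty parameter $\beta>0$. Using monotonicity alone, they proved convergence when

$$
r>\tau\beta\|A\|^2,\qquad s>\tau\beta\|B\|^2, \tag{1.2}
$$

where $\tau=2,1,1,0$ for PDM1, PDM2, ADM1, ADM2, respectively. We call the parameters *critical* if equality holds in both parts of (1.2). The critical ADM2 is the classical ADMM.

An analysis by monotonicity ignores the objective function, and one may ask how much is lost. For the proximal point algorithm (PPA) [26], much is lost: it is a descent method on a convex function, whereas on a monotone operator it can spiral. Decomposition methods are instances of the PPA [13, 16], and their iteration maps on convex programs need not be proximal mappings [4]. This leaves open how large a part of the monotone theory they occupy. Some coincidences are known. The exact residual bound of the PPA [18] is attained by Douglas–Rachford splitting for two lines [1]. The bound for Halpern's iteration [22] is attained by linearized ADMM on linear programs [10]. Each of these results rests on an example made for one estimate.

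Our aim is to answer the question in general. The bounds (1.2) are not always necessary for convergence (see [20]), but they turn out to mark where convexity stops being visible.

1. At the critical parameters, each of the four methods reproduces the PPA for *every* maximal monotone operator on a suitable convex program (Theorem 3.3). For ADMM the construction can be made block by block (Theorem 3.5). It doubles the dimension, and for ADMM this is unavoidable in dimension at least two (Theorem 3.7).
2. Under (1.2), some operators cannot be reproduced (Theorem 4.1). Still, every continuous finite-horizon estimate in the natural norm of a method that holds for all systems of linear inequalities satisfying (1.2) holds for all monotone VIs satisfying (1.2) (Theorem 4.2).
3. If (1.2) holds with a fixed margin, convex programs obey an estimate that monotone VIs violate (Theorem 4.4).

The basic tool, Lemma 3.1, is due to Fitzpatrick [14]. His function has been used to write monotone inclusions as minimization problems [17] and to extend nonexpansive maps [5, 24]. The self-duality of Douglas–Rachford splitting [12], which lies behind Theorem 3.5, is also classical. To our knowledge, it has not been observed that such convex reformulations reproduce the algorithms themselves, iterate by iterate.

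Section 2 writes the four methods as proximal point algorithms. Section 3 treats the critical parameters and Section 4 the larger ones. Section 5 gives the application to convergence rates, and Section 6 concludes.

We write $J_T=(I+T)^{-1}$, $\operatorname{prox}_h=J_{\partial h}$ and $R_h=2\operatorname{prox}_h-I$. Three standard facts are used throughout.

- A map $N:\mathbb R^d\to\mathbb R^d$ is nonexpansive if and only if $N=2J_T-I$ for a maximal monotone $T$ [3].
- Proximal mappings are nonexpansive gradients of $C^1$ convex functions, and a convex combination of proximal mappings is a proximal mapping [23].
- A nonempty cyclically monotone set lies in the graph of the subdifferential of a closed proper convex function [25, Theorem 24.8].

## 2 The unified framework as a proximal point algorithm

The exact version of the framework in [21] is

$$
\begin{aligned}
&0\in f(x^{k+1})-A^Tp_x+r(x^{k+1}-x^k),\\
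&0\in g(y^{k+1})-B^Tp_y+s(y^{k+1}-y^k),\\
&\lambda^{k+1}=\lambda^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned} \tag{2.1}
$$

Put $\pi(x,y)=\lambda^k-\beta(Ax+By-b)$. Table 1 lists the four methods, with ADM2 read as in [21, (1.10)]. It also defines a symmetric matrix $H$, which differs from the matrix $G$ of [21].

**Table 1.** The four methods and their natural norms

| Method | $p_x$ | $p_y$ | $u^THu$ |
|---|---|---|---|
| PDM1 | $\pi(x^k,y^k)$ | $\pi(x^k,y^k)$ | $r\Vert x\Vert^2+s\Vert y\Vert^2-\beta\Vert Ax+By\Vert^2+\Vert\lambda\Vert^2/\beta$ |
| PDM2 | $\pi(x^{k+1},y^k)$ | $\pi(x^k,y^{k+1})$ | $r\Vert x\Vert^2+s\Vert y\Vert^2-2\beta(Ax)^TBy+\Vert\lambda\Vert^2/\beta$ |
| ADM1 | $\pi(x^k,y^k)$ | $\pi(x^{k+1},y^k)$ | $r\Vert x\Vert^2+s\Vert y\Vert^2-\beta\Vert Ax\Vert^2-\beta\Vert By\Vert^2+\beta\Vert Ax-\lambda/\beta\Vert^2$ |
| ADM2 | $\pi(x^{k+1},y^k)$ | $\pi(x^{k+1},y^{k+1})$ | $r\Vert x\Vert^2+s\Vert y\Vert^2+\beta\Vert Ax-\lambda/\beta\Vert^2$ |

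For the parallel methods let $u^k=(x^k,y^k,\lambda^k)$. For the alternating methods let $u^k=(x^{k+1},y^k,\lambda^k)$, so that one iteration updates $y$, $\lambda$ and $x$ in this order. We call $u^{k+1}$ a *successor* of $u^k$, and we allow any starting vector $u^0$. Reformulations of the following kind are well known; see [7, 8].

**Lemma 2.1** *The successors of $u$ are exactly the solutions $\tilde u$ of*

$$
H(u-\tilde u)\in F(\tilde u). \tag{2.2}
$$

*The matrix $H$ is positive definite under (1.2), and positive semidefinite if (1.2) holds with $\ge$.*

**Proof.** Write $\tilde u-u=(\Delta x,\Delta y,\Delta\lambda)$ and eliminate $\lambda$ from $p_x,p_y$ by the multiplier update. The pair $(p_x-\tilde\lambda,\ p_y-\tilde\lambda)$ equals

- $\beta(A\Delta x+B\Delta y,\ A\Delta x+B\Delta y)$ for PDM1;
- $\beta(B\Delta y,\ A\Delta x)$ for PDM2;
- $(\Delta\lambda,\ \beta B\Delta y)$ for ADM1;
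- $(\Delta\lambda-\beta A\Delta x,\ 0)$ for ADM2.

The multiplier update says that $A\tilde x+B\tilde y-b$ equals $-\Delta\lambda/\beta$ for the parallel methods and $A\Delta x-\Delta\lambda/\beta$ for the alternating ones. Substitution gives the three rows of (2.2), and the steps are reversible. The last assertion follows from Table 1 and $2|(Ax)^TBy|\le\|Ax\|^2+\|By\|^2$. $\square$

Suppose $H\succeq0$. The *state* of $u$ is its class modulo $\ker H$. The states form a Euclidean space $\mathcal S$ with norm $\|u\|_H=(u^THu)^{1/2}$. By (2.2) and the monotonicity of $F$,

$$
\|\tilde u-\tilde u'\|_H^2\le(\tilde u-\tilde u')^TH(u-u'). \tag{2.3}
$$

Thus an iteration defines a firmly nonexpansive map $\mathcal M$ on those states for which the subproblems are solvable. By (2.2), its fixed points are the states of the points of $\Omega^*$.

**Definition 2.2** A method, applied to a given problem, *reproduces* a maximal monotone operator $T$ on $\mathbb R^d$ if there is an injective affine map $E:\mathbb R^d\to\mathcal S$ such that

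$$
\mathcal M(E(w))=E(J_Tw)\qquad\forall w\in\mathbb R^d. \tag{2.4}
$$

It does so *isometrically* if $E$ preserves distances.

Then $E$ carries every PPA sequence $w^{k+1}=J_Tw^k$ to a run of the method. Since $E$ is affine, the same holds for the relaxed, inertial and anchored variants of the two iterations.

## 3 The critical proximal parameters

### 3.1 Convex functions built from monotone data

**Lemma 3.1** (Fitzpatrick) *Let $\Pi$ be a symmetric matrix and $S$ a nonempty set with $(a-a')^T\Pi(a-a')\ge0$ for all $a,a'\in S$. Then*

$$
h_{S,\Pi}(z)=\sup_{a\in S}\{z^T\Pi a-\tfrac12a^T\Pi a\}
$$

*is closed, proper and convex, and $\Pi a\in\partial h_{S,\Pi}(a)$ for all $a\in S$.*

**Proof.** The expression in braces is affine in $z$ and equals $\frac12z^T\Pi z-\frac12(z-a)^T\Pi(z-a)$. If $z\in S$, the supremum is therefore attained at $a=z$, and the slope $\Pi z$ of this affine function is a subgradient. $\square$

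**Lemma 3.2** *Let $\emptyset\ne D\subseteq\mathbb R^d$ and let $N:D\to\mathbb R^d$ be nonexpansive. There is a closed proper convex function $h_N$ on $\mathbb R^d\times\mathbb R^d$ with*

$$
R_{h_N}(w,0)=(0,Nw)\qquad\forall w\in D. \tag{3.1}
$$

*If $D$ is finite, $h_N$ can be chosen as a maximum of finitely many affine functions. If $N$ is $\delta$-Lipschitz with $0<\delta<1$, it can be chosen finite and strongly convex with a Lipschitz gradient.*

**Proof.** Apply Lemma 3.1 to $\Pi=\operatorname{diag}(I,-I)$ and $S=\{\frac12(w,Nw):w\in D\}$. Its hypothesis is the nonexpansiveness of $N$. For $a=\frac12(w,Nw)$ we have $a+\Pi a=(w,0)$ and $a-\Pi a=(0,Nw)$. Hence $h_N=h_{S,\Pi}$ satisfies (3.1), and the assertion for finite $D$ is clear.

In the last case, let $h_0$ be this function for the map $N/\delta$. The map $\delta\operatorname{prox}_{h_0}+(1-\delta)I/2$ is the proximal mapping of some $h$. Then $R_h=\delta R_{h_0}$ satisfies (3.1) and is $\delta$-Lipschitz. Since $R_h(z+p)=z-p$ for $p\in\partial h(z)$, differences of points of the graph of $\partial h$ satisfy

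$$
2(1+\delta^2)\,\Delta z^T\Delta p\ge(1-\delta^2)(\|\Delta z\|^2+\|\Delta p\|^2). \tag{3.2}
$$

So $\partial h$ is strongly monotone, single-valued and Lipschitz on its domain. That domain is the whole space, because $(I+R_h)/2$ is surjective by the contraction principle. $\square$

We write $h'_N(z_1,z_2)=h_N(z_2,z_1)$, so that $R_{h'_N}(0,w)=(Nw,0)$.

### 3.2 The parallel and alternating methods are universal

**Theorem 3.3** *Let $T$ be a maximal monotone operator on $\mathbb R^d$, let $\beta>0$, and choose any of the four methods. There are closed proper convex functions $\theta_1,\theta_2$ on $\mathbb R^{2d}$ such that the method with the critical parameters $r=s=\tau\beta$, applied to*

$$
\min\{\theta_1(x)+\theta_2(y)\mid x-y=0\}, \tag{3.3}
$$

*reproduces $T$ isometrically. Moreover:*

*(a) $\Omega^*\ne\emptyset$ if and only if $T$ has a zero, and then $\operatorname{dist}_H(E(w),\Omega^*)=\operatorname{dist}(w,T^{-1}(0))$ for all $w$.*

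*(b) If $T$ is strongly monotone and Lipschitz, $\theta_1$ and $\theta_2$ can be chosen strongly convex with Lipschitz gradients.*

**Proof.** Here $A=I$, $B=-I$ and $b=0$. For a constant $c>0$ chosen below, let $N(w)=c(2J_T-I)(w/c)$. This map is nonexpansive, and $\frac12(cw+N(cw))=cJ_Tw$.

*The parallel methods.* Put

$$
z_1=\frac{x+y}2+\frac\lambda{2\beta},\qquad z_2=\frac{x+y}2-\frac\lambda{2\beta}.
$$

PDM1 with $r=s=2\beta$ and PDM2 with $r=s=\beta$ both reduce to

$$
\tilde x=\operatorname{prox}_{\theta_1/(2\beta)}(z_1),\qquad \tilde y=\operatorname{prox}_{\theta_2/(2\beta)}(z_2),\qquad \tilde\lambda=\lambda-\beta(\tilde x-\tilde y).
$$

Therefore

$$
\tilde z_1=\tfrac12\big(z_1+R_{\theta_2/(2\beta)}z_2\big),\qquad \tilde z_2=\tfrac12\big(z_2+R_{\theta_1/(2\beta)}z_1\big).
$$

Table 1 gives $\|u\|_H^2=2\beta(\|z_1\|^2+\|z_2\|^2)$, so the state is $(z_1,z_2)$. Choose

$$
\theta_1=2\beta h_N,\qquad\theta_2=2\beta h'_N,\qquad c=(4\beta)^{-1/2},
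$$

and let $E(w)$ be the state $z_1=(cw,0)$, $z_2=(0,cw)$. Then $E$ is an isometry. By (3.1), $\tilde z_1=(cJ_Tw,0)$ and $\tilde z_2=(0,cJ_Tw)$, which is (2.4).

*The alternating methods.* Put $z=x-\lambda/\beta$. ADM1 with $r=s=\beta$ and ADM2 with $r=s=0$ both reduce to

$$
\tilde y=\operatorname{prox}_{\theta_2/\beta}(z),\qquad\tilde\lambda=\beta(\tilde y-z),\qquad\tilde x=\operatorname{prox}_{\theta_1/\beta}(2\tilde y-z). \tag{3.4}
$$

Hence $\tilde z=\frac12(z+R_{\theta_1/\beta}R_{\theta_2/\beta}z)$, and $\|u\|_H^2=\beta\|z\|^2$. Factor $N=N_1N_2$ into nonexpansive maps, for instance $N_1=N$ and $N_2=I$. Choose

$$
\theta_1=\beta h'_{N_1},\qquad\theta_2=\beta h_{N_2},\qquad c=\beta^{-1/2},
$$

and let $E(w)$ be the state $z=(cw,0)$. The two reflections send $(cw,0)$ to $(0,N_2(cw))$ and then to $(N(cw),0)$. This gives (2.4) with an isometry $E$.

(a) In both cases $\mathcal M$ is defined on all of $\mathcal S$. Let $p$ be a fixed point and $q$ its projection onto $E(\mathbb R^d)$. The point $\mathcal M(q)$ lies in $E(\mathbb R^d)$ and is no farther from $p$ than $q$ is. Hence $\mathcal M(q)=q$, that is, $q\in E(T^{-1}(0))$. Also $\|E(w)-q\|_H\le\|E(w)-p\|_H$. Conversely, all points of $E(T^{-1}(0))$ are fixed. Both assertions follow.

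(b) The graph of $T$ now satisfies (3.2) for some $\delta\in(0,1)$, so $N$ is $\delta$-Lipschitz. Use the last part of Lemma 3.2. In the alternating case take $N_2=\sqrt\delta\,I$ and $N_1(w)=N(w/\sqrt\delta)$. $\square$

**Corollary 3.4** *Apply any of the four methods to a monotone VI (1.1), with (1.2) holding with $\ge$. For each of the four methods there is a convex program with $2\operatorname{rank}H$ constraints on which that method, with critical parameters, produces an isometric copy of the states of every run on the VI.*

**Proof.** By (2.3), the pairs $(\mathcal M(p),\,p-\mathcal M(p))$ form a monotone set in $\mathcal S\times\mathcal S$. If $T$ is a maximal monotone extension, then $J_T$ extends $\mathcal M$. Apply Theorem 3.3. $\square$

In particular, a parallel method on one problem can copy an alternating method on another, iteration for iteration, and conversely.

### 3.3 Preserving the separable structure

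In Corollary 3.4 the new functions may depend on both blocks of the VI. For ADMM each block can be converted separately. Let $\Pi(z_1,z_2)=(z_2,z_1)$ on $\mathbb R^m\times\mathbb R^m$, and put

$$
S_1=\{(Ax,\mu/\beta):A^T\mu\in f(x)\},\qquad S_2=\{(b-By,\mu/\beta):B^T\mu\in g(y)\}.
$$

These sets are nonempty whenever ADMM has a run. By monotonicity, Lemma 3.1 applies to $(S_1,\Pi)$ and to $(S_2,-\Pi)$.

**Theorem 3.5** *Let $(x^k,y^k,\lambda^k)$ be any run of ADMM on (1.1), and let $\mu^k=\lambda^k-\beta(Ax^{k+1}+By^k-b)$. Then*

$$
\hat x^{k+1}=(Ax^{k+1},\mu^k/\beta),\qquad\hat y^k=(b-By^k,\lambda^k/\beta),\qquad\hat\lambda^k=\beta\Pi\hat y^k
$$

*is a run of ADMM, with the same $\beta$, on the convex program (3.3) with $\theta_1=\beta h_{S_1,\Pi}$ and $\theta_2=\beta h_{S_2,-\Pi}$. The same formulas map solutions to solutions.*

**Proof.** The two subproblems give $A^T\mu^k\in f(x^{k+1})$ and $B^T\lambda^{k+1}\in g(y^{k+1})$. So $\hat x^{k+1}\in S_1$ and $\hat y^{k+1}\in S_2$. By the definition of $\mu^k$ and Lemma 3.1,

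$$
\hat\lambda^k-\beta(\hat x^{k+1}-\hat y^k)=(\mu^k,\beta Ax^{k+1})=\beta\Pi\hat x^{k+1}\in\partial\theta_1(\hat x^{k+1}).
$$

Since $\lambda^{k+1}-\mu^k=\beta B(y^k-y^{k+1})$, we also have

$$
\hat\lambda^k-\beta(\hat x^{k+1}-\hat y^{k+1})=(\lambda^{k+1},\beta(b-By^{k+1}))=\hat\lambda^{k+1},
$$

and $-\hat\lambda^{k+1}\in\partial\theta_2(\hat y^{k+1})$ by Lemma 3.1. These are the ADMM relations for (3.3). Solutions are the constant runs. $\square$

**Remark 3.6** Consider a sum of squared norms of linear combinations of the vectors $A(x^k-x^*)$ ($k\ge1$), $B(y^k-y^*)$ and $\lambda^k-\lambda^*$. Suppose that on all convex programs it is at most

$$
C\big(\beta\|B(y^0-y^*)\|^2+\|\lambda^0-\lambda^*\|^2/\beta\big).
$$

Then the same bound holds on all monotone VIs with $2C$ in place of $C$. Indeed, the original vectors are the first components of the corresponding new ones, and the initial quantity exactly doubles.

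### 3.4 The dimension must be doubled

**Theorem 3.7** *For every $d\ge2$ there is a maximal monotone $T$ on $\mathbb R^d$, with piecewise linear resolvent, such that the following holds. If ADMM reproduces $T$ on a convex program with $m$ linear constraints, then $m\ge2d$. Here $A,B,b,\beta,n_1,n_2$ are arbitrary, and $E$ need not be an isometry.*

**Proof.** We first derive a necessary condition on $N=2J_T-I$. We then choose $N$, separately for $d\ge3$ and $d=2$.

*Step 1: a necessary condition.* The state is $z=Ax-\lambda/\beta\in\mathbb R^m$. For one iteration put $\eta=b-B\tilde y$ and $\sigma=2\eta-z$. Then

$$
\beta B^T(\eta-z)\in\partial\theta_2(\tilde y),\qquad\beta A^T(\sigma-A\tilde x)\in\partial\theta_1(\tilde x),\qquad2\tilde z-z=2A\tilde x-\sigma.
$$

By the subgradient inequalities, the pairs $(\eta,z-\eta)$ form a cyclically monotone set, and so do the pairs $(A\tilde x,\sigma-A\tilde x)$. Thus $z\mapsto\eta$ and $\sigma\mapsto A\tilde x$ are restrictions of proximal mappings. Consequently there are $C^1$ functions $\phi_1,\phi_2$ on $\mathbb R^m$ with nonexpansive gradients such that

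$$
\sigma(w)=\nabla\phi_2(E(w)),\qquad E(Nw)=\nabla\phi_1(\sigma(w))\qquad\forall w. \tag{3.5}
$$

Let $L$ be the linear part of $E$ and put $v(w)=L^T\sigma(w)$. This Lipschitz map is the gradient of $\phi_2\circ E$. Its Jacobian $C$ is therefore symmetric almost everywhere.

Suppose $N$ is linear with matrix $M$ on an open set. By (3.5), the locally Lipschitz function $\sigma(w)^TE(Nw)-\phi_1(\sigma(w))$ has gradient $M^Tv$ almost everywhere there. So $M^TC$ is symmetric too, and on that set

$$
C=C^T,\qquad M^TC=CM\qquad\text{almost everywhere}. \tag{3.6}
$$

These are the equations for an entropy of a system of conservation laws [15].

*Step 2: the case $d\ge3$.* Let $\Lambda=\operatorname{diag}(1,\dots,d)$, let $\mathbf 1$ be the vector of ones, and put $a_i=\mathbf 1-2d\,e_i$. The vectors $a_1,\dots,a_d$ are linearly independent and have no zero entry. Define

$$
N(w)=c\Big(\Lambda w+\sum_{i=1}^d\max\{a_i^Tw,0\}\,e_i\Big),
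$$

with $c>0$ small enough that $N$ is nonexpansive. Consider the open cone and its nonempty facets

$$
P=\{w:a_j^Tw<0\ \forall j\},\qquad P_i=\{w:a_i^Tw=0,\ a_j^Tw<0\ \forall j\ne i\}.
$$

Since $\sum_ja_j=-d\mathbf 1$, we have $\mathbf 1^Tw>0$ on these sets. Hence all coordinates of their points are positive. Also $\mathbf 1\in P$.

On $P$, (3.6) says that $C$ commutes with $\Lambda$, so $C$ is diagonal. As $P$ is convex, it follows that

$$
v_i(w)=\gamma_i(w_i),\qquad\text{where }\gamma_i(t):=v_i(t\mathbf 1),\ t>0.
$$

By continuity this also holds on $P_i$. We show that each $\gamma_i$ is constant.

A nontrivial combination of $a_i$ and $\Lambda a_i$ has at most one zero entry. Since $d\ge3$, it cannot equal $e_i$. So there is a vector $p$ orthogonal to $a_i$ and $\Lambda a_i$ with $p_i\ne0$. Put $q=c\Lambda p$. Both $p$ and $q$ are parallel to $P_i$. Choose $\nu$ with $a_i^T\nu=1$.

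Near a point of $P_i$, the matrices of $N$ on the two sides are $M_-=c\Lambda$ and $M_+=c(\Lambda+e_ia_i^T)$, and $M_\pm p=q$. By (3.6), $(M_\pm\nu)^TCp=\nu^TCq$. That is,

$$
\partial_p(v^TM_\pm\nu)=\partial_q(v^T\nu)
$$

almost everywhere on the respective side. For a smooth function $\chi$ with compact support in $P_i$, put

$$
I_\pm(t)=\int_{P_i}\big[v(w+t\nu)^TM_\pm\nu\ \partial_p\chi(w)-v(w+t\nu)^T\nu\ \partial_q\chi(w)\big]\,dw.
$$

By Fubini's theorem and integration by parts, $I_\pm(t)=0$ for almost all small $t$ with $\pm t>0$. By continuity, $I_+(0)=I_-(0)=0$. Subtracting gives $\int_{P_i}v_i\,\partial_p\chi=0$.

Thus $v_i$ is locally constant on $P_i$ in the direction $p$. Since $p_i\ne0$ and $w_i$ takes every positive value on the cone $P_i$, the function $\gamma_i$ is locally constant on $(0,\infty)$, hence constant.

We have shown that $L^T\sigma$ is constant on $P$. So $\sigma(P)$ lies in an affine space of dimension $m-d$. By (3.5), a Lipschitz map sends $\sigma(P)$ onto $E(c\Lambda P)$, which has dimension $d$. Lipschitz maps do not increase Hausdorff dimension, so $m-d\ge d$.

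*Step 3: the case $d=2$.* Let $P$ be a closed sector of angle $\pi/3$. Let $\Phi$ fold the plane onto $P$ by the group generated by the reflections in the sides of $P$. Let $O$ be the rotation by $\pi/2$, and put $N=O\Phi$. This map is nonexpansive and is a linear isometry on each of six sectors. By (3.5),

$$
\|L(Nw-Nw')\|\le\|\sigma(w)-\sigma(w')\|\le\|L(w-w')\|. \tag{3.7}
$$

On $P$ this gives $O^TL^TLO\preceq L^TL$. The traces agree, so the matrices agree, and $L^TL=c^2I$ for some $c>0$.

By (3.7), $\sigma/c$ is an isometry on each sector. It is therefore affine there, with a linear part $V$ satisfying $V^TV=I$. Divide $C$ by $c^2$, so that $C=L^TV/c$. Then

$$
I-C^2=V^T(I-LL^T/c^2)V
$$

is positive semidefinite and has rank at most $m-2$.

Suppose $m\le3$, and let $C$ denote the matrix on $P$. By (3.6), $CO$ is symmetric, so $C$ has trace zero and $C^2$ is a multiple of $I$. The rank bound forces $C^2=I$. Thus $C$ is a reflection.

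Let $t$ be a unit vector along a side of $P$, let $n=Ot$, and let $C'$ be the matrix on the adjacent sector. Continuity gives $C't=Ct$, so $C'=C+\gamma nn^T$ for some $\gamma$. Since $\|C't\|=1$ and $C'^2\preceq I$,

$$
t=C'^2t=C'Ct=t+\gamma(n^TCt)\,n.
$$

If $n^TCt=0$, then $t$ is an eigenvector of $C$. Otherwise $\gamma=0$. By (3.6), $C$ then commutes with the symmetric matrix $O(I-2nn^T)$, whose eigenvectors are $t\pm n$.

In either case the axes of $C$ make an angle in $\frac\pi4\mathbb Z$ with $t$. This cannot hold for both sides of $P$, which meet at the angle $\pi/3$. Hence $m\ge4$. $\square$

## 4 Proximal parameters above the critical values

For a convex program we write

$$
F(u)=\partial\Theta(u)+Qu,\qquad\Theta(u)=\theta_1(x)+\theta_2(y)-b^T\lambda,
$$

where $Qu=(-A^T\lambda,-B^T\lambda,Ax+By)$. The matrix $Q$ is skew-symmetric.

### 4.1 Exact reproduction fails

It is known that a monotone operator need not be the sum of a subdifferential and a skew linear map [2, 6]. This is the obstruction when $H$ is nonsingular.

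**Theorem 4.1** *Suppose that one of the four methods reproduces $T$ on a convex program satisfying (1.2). Then there are a positive definite matrix $W$, a skew-symmetric matrix $Q_0$ and a closed proper convex function $h$ with $WT\subseteq\partial h+Q_0$. In particular, the strongly monotone Lipschitz operator $T(w)=(w_1+\sin w_2,\ w_2)$ is never reproduced.*

**Proof.** Here $H\succ0$. Write $E(w)=Lw+e$. If $p\in T(w)$, then $E(w)$ is the successor of $E(w+p)$. By (2.2), $HLp\in\partial\Theta(E(w))+QE(w)$. Multiplying by $L^T$ gives the inclusion with

$$
W=L^THL,\qquad Q_0=L^TQL,\qquad h(w)=\Theta(E(w))+w^TL^TQe.
$$

For the example, $WT-Q_0$ would be a smooth selection of $\partial h$ on $\mathbb R^2$, hence a gradient. The difference of its Jacobians at $w_2=0$ and $w_2=\pi/2$ is $We_1e_2^T$. This matrix is not symmetric, because $W_{11}>0$. $\square$

### 4.2 The worst case is unchanged

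Fix a horizon $\ell$. A *scheme* starts from $u^0$. For $k=0,\dots,\ell-1$, it computes the successor $\tilde u^k$ of $u^k$ and forms $u^{k+1}$ as an affine combination of $u^0,\tilde u^0,\dots,\tilde u^k$ with prescribed coefficients. This covers the plain, relaxed, inertial and anchored iterations.

Given $u^*\in\Omega^*$, the *record* of a run is the array of $H$-distances between the points $u^0,\tilde u^0,\dots,\tilde u^{\ell-1},u^*$. Records of the PPA are defined in the same way, using $J_T$, a zero of $T$ and Euclidean distances.

**Theorem 4.2** *Fix a scheme, one of the four methods, and $r,s,\beta>0$. Let the dimensions, starting points and solutions be arbitrary. Then the following sets have the same closure:*

*(i) the records of the method on problems $x\in\mathcal X$, $y\in\mathcal Y$, $Ax+By=0$ with polyhedra $\mathcal X,\mathcal Y$ and zero objective, subject to (1.2);*

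*(ii) its records on all monotone VIs (1.1), subject to (1.2);*

*(iii) the records of the PPA on all maximal monotone operators.*

**Proof.** Clearly (i) is contained in (ii). By Lemma 2.1, (ii) is contained in (iii), with $T=H^{-1/2}FH^{-1/2}$.

Take a record in (iii), obtained by applying $J_T$ at $w^0,\dots,w^{\ell-1}$, with a zero $w^*$. Repeat the construction of Theorem 3.3 with all maps restricted to the finite set $D=\{cw^0,\dots,cw^{\ell-1},cw^*\}$, using $N_2=I$ in the alternating case. Then $\theta_1,\theta_2$ are maxima of finitely many affine functions, and (2.4) holds at $w^0,\dots,w^{\ell-1},w^*$.

Let $u^0$ have the state $E(w^0)$, and let $u^*$ be a solution with the fixed state $E(w^*)$. The critical method on (3.3) then has exactly the given record. Add constants so that $\theta_1(x^*)=\theta_2(y^*)=0$.

For $\varepsilon>0$ consider the polyhedra

$$
\mathcal X_\varepsilon=\{(x,t):\varepsilon\theta_1(x)\le t\},\qquad\mathcal Y_\varepsilon=\{(y,t'):\varepsilon\theta_2(y)\le-t'\},
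$$

with zero objective and the constraint $(x,t)-(y,t')=0$. Use the proximal parameters $r_\varepsilon=s_\varepsilon=\tau\beta+\varepsilon$, which satisfy (1.2). Write the multiplier as $(\lambda,\ \mu-1/\varepsilon)$. In terms of $(\lambda,\mu)$, the iteration is that of the same method for the objectives

$$
\theta_1^\varepsilon(x,t)=t/\varepsilon\ \text{ on }\mathcal X_\varepsilon,\qquad\theta_2^\varepsilon(y,t')=-t'/\varepsilon\ \text{ on }\mathcal Y_\varepsilon,
$$

both equal to $+\infty$ elsewhere. This shift of the multiplier does not affect records.

We have $\theta_1^\varepsilon(x,t)\ge\theta_1(x)$, with equality at $t=\varepsilon\theta_1(x)$. Hence

$$
p\in\partial\theta_1(x)\ \Longrightarrow\ (p,0)\in\partial\theta_1^\varepsilon(x,\varepsilon\theta_1(x)).
$$

The same holds for $\theta_2^\varepsilon$ at $(y,-\varepsilon\theta_2(y))$. In particular, $u^*$ extended by $t=t'=\mu=0$ is a solution. Furthermore, if $x=\operatorname{prox}_{\alpha\theta_1}(z)$, then

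$$
\operatorname{prox}_{\alpha\theta_1^\varepsilon}(z,\varepsilon\theta_1(x))=(x,\varepsilon\theta_1(x)),
$$

and similarly for $\theta_2$. Now $\theta_i$ is continuous, $\operatorname{prox}_{\alpha\theta_i}(z)$ is continuous in $(\alpha,z)$, and proximal mappings are nonexpansive. It follows that

$$
\operatorname{prox}_{\alpha_\varepsilon\theta_i^\varepsilon}(z_\varepsilon,t_\varepsilon)\to(\operatorname{prox}_{\alpha\theta_i}(z),0)\qquad(i=1,2)
$$

whenever $\varepsilon\to0$, $\alpha_\varepsilon\to\alpha>0$ and $(z_\varepsilon,t_\varepsilon)\to(z,0)$.

Every subproblem of the method evaluates such a proximal mapping at a linear combination of earlier vectors, and the scalar coefficients converge to those of the critical method. Start from $u^0$ extended by zeros. By induction, the finitely many iterates converge to those of the critical method extended by zeros. The matrices $H$ converge as well, so the records converge to the given one.

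Finally, substitute $(x,t)=\sqrt{r/r_\varepsilon}\,x'$ and $(y,t')=\sqrt{s/s_\varepsilon}\,y'$. This turns the proximal parameters into the prescribed $r,s$, and preserves both (1.2) and the record. $\square$

**Corollary 4.3** *Let $\Psi$ be a continuous function of the record. The estimate $\Psi\le0$ holds for one of the four methods on all problems in Theorem 4.2(i) if and only if it holds for all four methods on all monotone VIs satisfying (1.2).*

For example, Gu and Yang [18] proved that, for $k\ge1$, the best dimension-free constant in the PPA bound $\|w^{k+1}-w^k\|^2\le C_k\|w^0-w^*\|^2$ is $C_k=k^k/(k+1)^{k+1}$. It is therefore the best constant for each of the four methods, in its norm $\|\cdot\|_H$, already on systems of linear inequalities.

### 4.3 A fixed margin separates the two classes

**Theorem 4.4** *Let $\delta,r,s,\beta>0$, and consider problems with*

$$
r\ge(\tau+\delta)\beta\|A\|^2,\qquad s\ge(\tau+\delta)\beta\|B\|^2. \tag{4.1}
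$$

*Put $\kappa=2\sqrt{2/\delta}\,(1+\delta^{-1/2})$. On every such convex program, every run of any of the four methods satisfies, for all $u^*\in\Omega^*$,*

$$
\|u^1-u^2\|_H^2\le(u^0-u^1)^TH(u^1-u^*)+\kappa\|u^1-u^*\|_H\|u^2-u^*\|_H. \tag{4.2}
$$

*For each method, some linear monotone VI satisfying (4.1) violates (4.2).*

**Proof.** Let $\bar\Theta(u)=\Theta(u)+u^TQu^*$, which is minimized at $u^*$. By (2.2),

$$
p_k=H(u^{k-1}-u^k)-Q(u^k-u^*)\in\partial\bar\Theta(u^k),\qquad k=1,2.
$$

Hence

$$
p_2^T(u^1-u^2)\le\bar\Theta(u^1)-\bar\Theta(u^2)\le\bar\Theta(u^1)-\bar\Theta(u^*)\le p_1^T(u^1-u^*).
$$

As $Q$ is skew-symmetric, this is (4.2) with the last term replaced by $(u^1-u^*)^TQ(u^2-u^*)$.

By Table 1 and (4.1), $\|u\|_H^2-\delta\beta(\|Ax\|^2+\|By\|^2)$ is at least $\|\lambda\|^2/\beta$ for the parallel methods and at least $\beta\|Ax-\lambda/\beta\|^2$ for the alternating ones. In all cases,

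$$
\sqrt\beta\,\|Ax+By\|\le\sqrt{2/\delta}\,\|u\|_H,\qquad\|\lambda\|/\sqrt\beta\le(1+\delta^{-1/2})\|u\|_H.
$$

Thus $|u^TQu'|\le\kappa\|u\|_H\|u'\|_H$, which proves (4.2).

For the last assertion take $A=0$, $B=0$, $b=0$, $g=0$ and $f(x)=r\omega Ox$ on $\mathbb R^2$, where $O$ is the rotation by $\pi/2$. Take $u^*=0$ and start with $x\ne0$, $y=0$, $\lambda=0$. Each method multiplies $x$ by $(I+\omega O)^{-1}$. Then (4.2) reads $\omega^2\le\kappa\sqrt{1+\omega^2}$, which fails for large $\omega$. $\square$

### 4.4 Summary

Table 2 collects the results. It applies to each of the four methods.

**Table 2.** Convex programs compared with monotone VIs

| Proximal parameters | Every $T$ is reproduced on a convex program | Same closure of finite records |
|---|---|---|
| Critical | Yes (Theorem 3.3) | Yes (Corollary 3.4) |
| The whole range (1.2) | No (Theorem 4.1) | Yes (Theorem 4.2) |
| A fixed margin (4.1) | No (Theorem 4.1) | No (Theorem 4.4) |

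## 5 Convergence rate on a fixed convex program

The constraint violation of ADMM is $o(1/\sqrt k)$, and infinite-dimensional examples show that the exponent is sharp [11]. The finite-dimensional examples in [10] change with the number of iterations. Theorem 3.3 yields a single finite-dimensional program from a planar monotone operator.

**Theorem 5.1** *For every positive sequence $\epsilon_k\to0$ there are a convex program (3.3) with $x,y\in\mathbb R^4$ and $\Omega^*\ne\emptyset$, and a run of ADMM with $\beta=1$, such that*

$$
\limsup_{k\to\infty}\frac{\sqrt k\,\|x^k-y^k\|}{\epsilon_k}=\infty,\qquad\sum_{k\ge1}\|x^k-y^k\|=\infty.
$$

**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. For $\alpha,\rho>0$ let $T_{\alpha,\rho}(w)=0$ if $|w|\le\rho$, and otherwise

$$
T_{\alpha,\rho}(w)=\frac{\alpha t\,w}{\rho-\mathrm it},\qquad t=\sqrt{|w|^2-\rho^2}.
$$

This continuous map is monotone, because $p=T_{\alpha,\rho}(w)$ implies $w\in\rho\,\partial|\cdot|(p)-\mathrm ip/\alpha$. For $|w|>\rho$ it satisfies $|T_{\alpha,\rho}w|=\alpha t$ and $\langle T_{\alpha,\rho}w,w\rangle=\alpha\rho t$.

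Put $\rho_0=1$ and $\alpha_0=1/2$. For $j\ge1$ choose $0<\alpha_j\le\min\{\alpha_{j-1}/4,\rho_{j-1}\}$ so small that

$$
\epsilon_k\le\rho_{j-1}/j\qquad\text{for all }k\ge1/(9\alpha_j^2),
$$

and put $\rho_j=\alpha_j\rho_{j-1}$. The operator $T=\sum_{j\ge1}T_{\alpha_j,\rho_j}$ is continuous and monotone. Its only zero is $0$, and $|Tw|\le|w|/6$. The PPA sequence from $w^0=1$ therefore converges to $0$ [26] and satisfies $|w^k|\le|w^{k-1}|\le\frac76|w^k|$.

On the annulus $\rho_{j-1}/4\le|w|\le\rho_{j-1}$, the terms with index below $j$ vanish, and $\rho_j\le4\alpha_j|w|\le|w|/2$. Since $\sum_{i>j}\alpha_i\le\alpha_j/3$, we obtain there

$$
\tfrac12\alpha_j|w|\le|Tw|\le\tfrac43\alpha_j|w|,\qquad\langle Tw,w\rangle\le\tfrac{16}3\alpha_j^2|w|^2.
$$

Recall that $w^{k-1}=w^k+Tw^k$. Whenever $k\ge1$ and $w^k$ lies in the annulus, it follows that

$$
|w^{k-1}|^2\le(1+13\alpha_j^2)|w^k|^2,\qquad|w^{k-1}-w^k|\ge\alpha_j\rho_{j-1}/8.
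$$

These indices form a nonempty interval $k'_j,\dots,k_j$, with $|w^{k'_j-1}|\ge\rho_{j-1}$ and $|w^{k_j}|<\frac7{24}\rho_{j-1}$. Their number $l_j$ thus satisfies $\exp(13\alpha_j^2l_j)\ge(24/7)^2$. Hence $k_j\ge l_j\ge1/(9\alpha_j^2)$, and

$$
\sqrt{k_j}\,|w^{k_j-1}-w^{k_j}|\ge\frac{\rho_{j-1}}{24}\ge\frac{j\,\epsilon_{k_j}}{24},\qquad
\sum_{k=k'_j}^{k_j}|w^{k-1}-w^k|\ge\frac{\rho_{j-1}}{72\alpha_j}\ge\frac1{72}. \tag{5.1}
$$

The annuli are disjoint, so these intervals are disjoint.

Apply the alternating construction of Theorem 3.3 to $T$, with $\beta=1$ and $N_2=I$. By (3.4), after a shift of the index, ADMM has the run

$$
y^k=\tfrac12(w^k,w^k),\qquad\lambda^k=\tfrac12(-w^k,w^k).
$$

Its constraint violation is $\|x^k-y^k\|=\|\lambda^{k-1}-\lambda^k\|=|w^{k-1}-w^k|/\sqrt2$. Both assertions now follow from (5.1). $\square$

## 6 Conclusions

At the critical proximal parameters, decomposition methods for convex programs are as general as the PPA for maximal monotone operators. For ADMM the exact price is a doubling of the dimension. Over the range (1.2), analysis by monotonicity loses nothing for continuous finite-horizon estimates in the natural norms, and the parallel and alternating methods have the same worst case in those norms. Convexity becomes visible once the parameters keep a fixed margin from the critical values.

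These results concern constant parameters and the multiplier step in (2.1). They do not compare two methods on the same problem, and they do not cover the case in which only one of $r,s$ is critical. The convex functions we construct serve the analysis; we do not claim that they are cheap to evaluate.
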